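\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\PREF}{\mathrm{PREF}}
\newcommand{\IRR}{\mathrm{IRR}}
\newcommand{\NP}{\mathsf{NP}}

\title{Which lattice identities make preferred extensions tractable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

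\begin{document}
\maketitle

\begin{abstract}
The self-defending sets of an argumentation framework form a lattice. We ask
which identities of this lattice make preferred extensions tractable.
First, we consider the problem of extending a set of essential arguments (those
corresponding to meet-irreducible elements) to a preferred extension. We
classify it for every variety of lattices: it is polynomial if all finite
members of the variety satisfy the dual of Huhn's 2-distributive law, and
$\NP$-complete otherwise. Frameworks obeying this dual law can be recognized in
polynomial time.
Next, we list their preferred extensions in incremental polynomial time,
although they may have exponentially many irreducible self-defending sets.
Under the dual 3-distributive law, no output-polynomial algorithm exists unless
$\mathsf{P}=\NP$.
Finally, for each fixed $k$, a framework on $n$ arguments whose lattice is
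$k$-distributive has $n^{O(\log n)}$ irreducible self-defending sets, and its
preferred extensions can be listed with quasi-polynomial delay.
\end{abstract}

\section{Introduction}

In the model of Dung \cite{Dun95}, a debate is a directed graph whose vertices
are arguments and whose arcs are attacks. A set of arguments is
\emph{self-defending} if it answers every attack it receives, and
\emph{admissible} if it also has no internal attack. The maximal admissible
sets are the \emph{preferred extensions}.

\begin{example}[Running example]\label{ex:run}
The proposal $\varphi$, ``the concert should go ahead'', is attacked by the
objection $g$, ``there is no venue''. The replies $x$, ``the hall is free'', and
$y$, ``the church is free'', each attack $g$ and are attacked by it. They are
also in mutual attack with their respective denials $\bar x$ and $\bar y$. The
set $\{\varphi,x\}$ is admissible, whereas $\{\varphi,\bar x,\bar y\}$ leaves
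$g$ unanswered.
\end{example}

Computing preferred extensions is hard in general \cite{DT96,KPW17}. The
classical tractable cases restrict the attack graph, for instance to symmetric
or bipartite graphs \cite{CMDM05,Dun07}. Elaroussi, Nourine, Radjef and Vilmin
\cite{ENRV22} propose to restrict the lattice of self-defending sets instead.
They put the preferred extensions in bijection with the maximal conflict-free
sets of a framework built on the join-irreducible elements of this lattice.
This gives an efficient algorithm when these elements are few and can be found,
as happens for distributive lattices and for the classes of \cite{BMN17}.

Distributivity is the strongest non-trivial lattice identity. It is therefore
natural to ask how far it can be weakened: \emph{which identities of the lattice
of self-defending sets make preferred extensions tractable?} To our knowledge,
this question has not been studied. The answer involves Huhn's
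$k$-distributive laws \cite{Huh72} and their duals, which turn out to behave
very differently. Our results are the following.

\paragraph{1. A dichotomy for all lattice identities.}
(Section \ref{sec:dichotomy}).
An argument is \emph{essential} if the largest self-defending set avoiding it
is meet-irreducible. Fix any set of identities, and consider the frameworks
whose lattice satisfies them. Deciding whether a set of essential arguments
lies in a preferred extension is polynomial if the identities force finite
lattices to be dually 2-distributive, and $\NP$-complete otherwise. Dually
2-distributive frameworks can be recognized in polynomial time, in contrast
with the naive-bijective and admissible-closed frameworks of \cite{ENRV22},
whose recognition is $\mathsf{coNP}$-complete.

\paragraph{2. Enumeration under the dual laws.}
(Section \ref{sec:enum}).
Our main algorithm lists the preferred extensions of any dually 2-distributive
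framework in incremental polynomial time. The method of \cite{ENRV22} cannot
give this: such a framework may have two preferred extensions and
exponentially many irreducible sets. The number $2$ cannot be replaced by $3$
unless $\mathsf{P}=\NP$.

\paragraph{3. Irreducible sets of $k$-distributive frameworks.}
(Section \ref{sec:primal}).
For fixed $k$, a $k$-distributive framework on $n$ arguments has $n^{O(\log n)}$
irreducible sets, and they can be found in output-polynomial time. Hence its
preferred extensions can be listed with quasi-polynomial delay.

\medskip
The last two items decide, for each of Huhn's laws and each of their duals,
whether enumeration in output-quasi-polynomial time is possible, assuming that
3-SAT has no quasi-polynomial algorithm. We do not classify enumeration for
arbitrary identities.

Several earlier ideas are used. The link between Huhn's laws and the size of
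irredundant joins is classical \cite{Nat90,Lib95}. The first dichotomy is close
in spirit to that of Chepoi \emph{et al.}\ \cite{CCHS10}, in which the Helly
property governs satisfiability over set families. The enumeration algorithm
moves between solutions and measures its progress towards an unknown target, as
in \cite{LLR80,CU19}. Nourine and Vilmin \cite{NV21} list the maximal consistent
closed sets of closure systems of bounded Carath\'eodory number. Their
conflicts are imposed on the closed sets, while ours are imposed on the
complements of closed sets, and the problem then becomes hard at
Carath\'eodory number three.

\section{Background}

Sets, graphs and lattices are finite, except that a variety may have infinite
members. Graphs may have loops, and a vertex with a loop belongs to no
independent set. The set of vertices having a neighbour in $X$ is written
$N(X)$.

\paragraph{Argumentation frameworks.}
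A \emph{framework} is a pair $F=\langle\A,\R\rangle$ with
$\R\subseteq\A\times\A$. Throughout, $n=|\A|$. We write $S^+$ for the arguments
attacked by a member of $S$, and $S^-$ for those attacking a member of $S$. The
set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$,
\emph{self-defending} if $S^-\subseteq S^+$, and \emph{admissible} if it is
both. The maximal admissible sets form $\PREF(F)$. The self-defending sets form
$\SD(F)$, which is closed under union. Its non-empty members that are not the
union of two smaller members are \emph{irreducible}, and form $\IRR(F)$.

\paragraph{Union-closed families.}
Let $\UU\subseteq 2^V$ contain $\emptyset$ and be closed under union. The
\emph{interior} $X^\circ$ of $X\subseteq V$ is the largest member of $\UU$
included in $X$. The family $\UU$ is a lattice, in which the join is the union
and the meet is the interior of the intersection. For $v\in V$ put
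$M_v=(V\setminus\{v\})^\circ$. For $S\in\UU$ and $X\subseteq V$,
\[
S\subseteq M_v\iff v\notin S,
\qquad\qquad
X^\circ=\bigwedge_{v\notin X}M_v .
\]
In particular, each meet-irreducible element is some $M_v$. As usual, the top is
not meet-irreducible and the bottom is not join-irreducible.

When $\UU=\SD(F)$, the join-irreducible elements are the members of $\IRR(F)$.
The interior is then computed in polynomial time, by repeatedly deleting an
argument that has an attacker not attacked by the current set.

\paragraph{Lattice identities.}
A \emph{variety} is the class of all lattices satisfying a given set of
identities \cite{Gra11}. It is closed under products and sublattices. For
$k\geq1$, a lattice is \emph{$k$-distributive} \cite{Huh72} if it satisfies
\[
x\wedge\bigvee_{i=0}^k y_i=\bigvee_{i=0}^k\Big(x\wedge\bigvee_{j\neq i}y_j\Big).
\]
It is \emph{dually $k$-distributive} if it satisfies the identity obtained by
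exchanging $\wedge$ and $\vee$. For $k=1$ both are the distributive law. We apply
these adjectives to a framework $F$ when they hold for $\SD(F)$. The next
criterion is known \cite{Nat90,Lib95}, and shows that the laws weaken as $k$
grows.

\begin{lemma}\label{lem:cara}
A finite lattice is $k$-distributive if and only if every join-irreducible
element below a join $\bigvee Y$ is below the join of at most $k$ members of
$Y$. The dual statement also holds.
\end{lemma}

\begin{proof}
Assume the identity. Let $x$ be join-irreducible and let $Y$ be minimal with
$x\leq\bigvee Y$. If $|Y|>k$, split $Y$ into $k+1$ non-empty parts, with joins
$y_0,\dots,y_k$. The identity and the irreducibility of $x$ give
$x\leq\bigvee_{j\neq i}y_j$ for some $i$, against the minimality of $Y$.
Conversely, the condition implies that every join-irreducible element below the
left side of the identity is below the right side. The other inequality holds
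in all lattices.
\end{proof}

For a family $\Phi$ of sets, called \emph{clauses}, we write $X\models\Phi$ if
$X$ meets every clause of $\Phi$.

\begin{lemma}\label{lem:clauses}
Let $\UU\subseteq2^V$ be union-closed. Suppose that each $z\in V$ has a family
$\Phi_z$ of clauses of size at most $k$ such that
\begin{equation}\label{eq:B}
z\in X^\circ\iff X\models\Phi_z\qquad\text{for all }X\subseteq V.
\end{equation}
Then $\UU$ is dually $k$-distributive.
\end{lemma}

\begin{proof}
Let $Y\subseteq\UU$ with $\bigwedge Y\subseteq M_z$. Then $\bigcap Y$ misses a
clause $C\in\Phi_z$. For each element of $C$, choose a member of $Y$ avoiding
it. The intersection of these at most $k$ members misses $C$, so their meet is
included in $M_z$. Lemma \ref{lem:cara} applies.
\end{proof}

\paragraph{From rules to frameworks.}
A \emph{rule} on $V$ is a pair $(v,D)$ with $v\in V$ and
$D\subseteq V\setminus\{v\}$. A set obeys it if it avoids $v$ or meets $D$. The
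sets obeying a collection of rules form a union-closed family. Every
union-closed family $\UU$ arises in this way: if $X\notin\UU$ and
$v\in X\setminus X^\circ$, then $(v,V\setminus X)$ is obeyed by all members of
$\UU$ and not by $X$.

Elaroussi \emph{et al.}\ \cite{ENR21} describe $\SD(F)$ by such rules, written as
implications on complements. We need the reverse passage. Let $\rho$ be a set of
rules defining $\UU$, and let $G$ be a loopless graph on $V$. The framework
$F(\rho,G)$ consists of $V$ and one new argument for each rule, its
\emph{guard}. Each edge of $G$ is a mutual attack. The guard of $(v,D)$ attacks
$v$ and is in mutual attack with each element of $D$.

\begin{lemma}\label{lem:real}
A set $S$ is self-defending in $F(\rho,G)$ if and only if $S\cap V\in\UU$. Hence
the lattice of $F(\rho,G)$ is the product of $\UU$ and a Boolean lattice. If
$|\UU|\geq2$, it belongs to every variety containing $\UU$.
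\end{lemma}

\begin{proof}
An argument answers every mutual attack by itself. The other attacks go from the
guard of a rule $(v,D)$ to $v$, and the attackers of this guard are the elements
of $D$. For the last claim, $\UU$ has a two-element sublattice, and Boolean
lattices are powers of it.
\end{proof}

\begin{example}[Running example]
Example \ref{ex:run} is given by the rule $(\varphi,\{x,y\})$, with guard $g$,
and the edges $x\bar x$ and $y\bar y$. It is dually 2-distributive by Lemma
\ref{lem:clauses}, with $\Phi_\varphi=\{\{\varphi\},\{x,y\}\}$ and
$\Phi_z=\{\{z\}\}$ for the other arguments. Its preferred extensions are
$\{\varphi,x,y\}$, $\{\varphi,x,\bar y\}$, $\{\varphi,\bar x,y\}$ and
$\{g,\bar x,\bar y\}$. The arguments $\varphi,\bar x,\bar y$ occur together in
pairs but not as a triple. So these four sets are not the maximal conflict-free
sets of any framework: the example is not naive-recasting in the sense of
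\cite{ENRV22}.
\end{example}

\begin{example}\label{ex:H}
Let $V$ consist of $\varphi$ and disjoint blocks $B_1,\dots,B_k$ of size $r$.
Take no edges, the rules $(\varphi,B_i)$, and the rules $(v,\{\varphi\})$ for
$v\neq\varphi$. The resulting framework $H_{k,r}$ has $2kr+k+1$ arguments. It
has two preferred extensions, namely $V$ and the set of guards.

The non-empty members of $\UU$ are the sets that contain $\varphi$ and meet all
blocks. Its join-irreducible members consist of $\varphi$ and one element per
block, so there are $r^k$ of them. By Lemmas \ref{lem:cara}--\ref{lem:real},
$H_{k,r}$ is $k$-distributive and dually $r$-distributive.
\end{example}

\paragraph{Enumeration complexity.}
An algorithm is \emph{output-polynomial} if its total time is polynomial in the
combined size $s$ of input and output, and \emph{output-quasi-polynomial} if
this time is $2^{(\log s)^{O(1)}}$. It runs in \emph{incremental polynomial
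time} if, at every moment, the time spent is polynomial in the input size and
the number of solutions output so far. Its \emph{delay} is the longest time
spent before the first output, between two outputs, or after the last one. We
use the following result, which rests on the listing of maximal independent
sets \cite{TIAS77}.

\begin{theorem}[{\cite[Corollary 1]{ENRV22}}]\label{thm:source}
Given $F$ and $\IRR(F)$, one can list $\PREF(F)$ with delay and space polynomial
in $n+|\IRR(F)|$.
\end{theorem}

\section{Dually 2-distributive argumentation frameworks}\label{sec:dichotomy}

In this section we show that dual 2-distributivity can be tested in polynomial
time, and that it marks the exact limit of tractability for extending a set of
essential arguments.

\begin{definition}
An argument $a$ of $F$ is \emph{essential} if $M_a$ is meet-irreducible in
$\SD(F)$.
\end{definition}

Let $E$ be the set of essential arguments. For $a\in\A$ put
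$D_a=\{e\in E\mid M_a\subseteq M_e\}$. Let $G_F$ be the graph on $E$ that joins
every element of $D_a$ to every element of $D_b$ whenever $(a,b)\in\R$. Finally,
let $\UU_F=\{S\cap E\mid S\in\SD(F)\}$. The next lemma says that each argument
acts as a disjunction of essential ones.

\begin{lemma}\label{lem:reduce}
For $S\in\SD(F)$ and $a\in\A$, we have $a\in S$ if and only if $S$ meets $D_a$.
The map $S\mapsto S\cap E$ is an isomorphism from $\SD(F)$ onto the union-closed
family $\UU_F$, and $S$ is admissible if and only if $S\cap E$ is independent in
$G_F$. The sets $E$ and $D_a$, the graph $G_F$, and interiors in $\UU_F$ are
computable in polynomial time.
\end{lemma}

\begin{proof}
Each element of a finite lattice is the meet of the meet-irreducible elements
above it. So $M_a=\bigwedge_{e\in D_a}M_e$, which is the first claim. It follows
that $S\cap E\subseteq S'\cap E$ implies $S\subseteq S'$. It also follows that
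$S$ contains both ends of an attack exactly when $S\cap E$ contains an edge or a
loop of $G_F$.

An argument $a$ is essential if and only if $M_a$ differs from the meet of the
sets $M_b$ strictly including it, which can be tested in polynomial time. The
interior of $X\subseteq E$ in $\UU_F$ is the trace on $E$ of the interior of
$X\cup(\A\setminus E)$ in $\SD(F)$.
\end{proof}

In the next proposition, interiors and the sets $M_e$ are taken in $\UU_F$. For
$z\in E$, define
\[
\Phi_z=\big\{\{e,f\}\subseteq E\ \big|\ z\notin(E\setminus\{e,f\})^\circ\big\},
\]
where $e=f$ is allowed. These are the sets of size one or two that are met by
every member of $\UU_F$ containing $z$.

\begin{proposition}\label{prop:rec}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $F$ is dually 2-distributive.
\item[(b)] The families $\Phi_z$ satisfy \eqref{eq:B} in $\UU_F$.
\item[(c)] For every $z\in E$, each of the following sets includes a clause of
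$\Phi_z$:
\begin{enumerate}
\item[(i)] $C\cup C'$, where $\{e,f\}\in\Phi_z$, $C\in\Phi_e$ and $C'\in\Phi_f$;
\item[(ii)] $\bigcup_{(b,y)\in\R}D_b$, where $y$ attacks an argument $a$ with
$z\in D_a$.
\end{enumerate}
\end{enumerate}
In particular, dually 2-distributive frameworks can be recognized in polynomial
time.
\end{proposition}

\begin{proof}
The implication from left to right in \eqref{eq:B} always holds. Assume (a) and
let $z\notin X^\circ$. Then $\bigwedge_{e\notin X}M_e\subseteq M_z$. As $M_z$ is
meet-irreducible, Lemma \ref{lem:cara} gives $e,f\notin X$ with
$M_e\wedge M_f\subseteq M_z$. So $X$ misses the clause $\{e,f\}$ of $\Phi_z$,
which proves (b). Lemma \ref{lem:clauses} gives the converse.

Assume (b). Each set $Y$ listed in (c) is met by every member of $\UU_F$
containing $z$. Thus $z\notin(E\setminus Y)^\circ$, and $Y$ includes a clause of
$\Phi_z$.

Assume (c). Let $X\subseteq E$ and $J=\{z\in E\mid X\models\Phi_z\}$. Since
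$\{z\}\in\Phi_z$, we have $J\subseteq X$. To obtain (b), it suffices to prove
$J\in\UU_F$.

We first claim that $J\models\Phi_z$ for all $z\in J$. Otherwise some
$\{e,f\}\in\Phi_z$ has $e,f\notin J$. Then $X$ misses some $C\in\Phi_e$ and some
$C'\in\Phi_f$. By (i) it misses a clause of $\Phi_z$, contradicting $z\in J$.

By the claim and (ii), the set $S=\{a\in\A\mid D_a\cap J\neq\emptyset\}$ is
self-defending. We have $J\subseteq S\cap E$, because $e\in D_e$ for $e\in E$.
Conversely, let $e\in S\cap E$ and take $z\in D_e\cap J$. Then $\{e\}\in\Phi_z$
by Lemma \ref{lem:reduce}, so $e\in J$ by the claim. Hence
$J=S\cap E\in\UU_F$.

Finally, (c) consists of polynomially many inclusion tests.
\end{proof}

It is convenient to isolate the structure provided by (b).

\begin{definition}
A \emph{binary system} is a triple $(V,\UU,G)$, where $G$ is a graph on $V$ and
$\UU\subseteq2^V$ is a union-closed family given by families $\Phi_z$ of clauses
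of size at most two satisfying \eqref{eq:B}. A \emph{feasible set} is a member
of $\UU$ that is independent in $G$. A \emph{solution} is a maximal feasible
set.
\end{definition}

Thus the preferred extensions of a dually 2-distributive framework correspond to
the solutions of the binary system $(E,\UU_F,G_F)$. For $T\subseteq V$ put
$\Phi_T=\bigcup_{z\in T}\Phi_z$. Since $X^{\circ\circ}=X^\circ$, we have
\begin{equation}\label{eq:inv}
X\models\Phi_T\iff T\subseteq X^\circ\iff X^\circ\models\Phi_T .
\end{equation}

\begin{lemma}\label{lem:ext}
Given a binary system and $T\subseteq V$, one can find in polynomial time a
solution including $T$, or decide that there is none.
\end{lemma}

\begin{proof}
By \eqref{eq:inv}, $T$ is included in a feasible set if and only if some
independent set $X$ satisfies $\Phi_T$. This is an instance of 2-SAT. If the
answer is positive, add elements to $T$ for as long as it remains positive. The
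final set is a solution.
\end{proof}

We can now classify the following problem for every variety $\VV$. The condition
$\SD(F)\in\VV$ is a promise on the input.

\medskip
\noindent\begin{tabular}{@{\quad}ll}
\multicolumn{2}{@{\quad}l}{Extension of essential arguments
(\textsc{Ext}$(\VV)$)}\\
\textbf{Input:}& A framework $F$ with $\SD(F)\in\VV$, and a set $T$ of
essential arguments.\\
\textbf{Question:}& \emph{Is $T$ included in a preferred extension of $F$?}
\end{tabular}

\begin{theorem}\label{thm:dichotomy}
If every finite lattice in $\VV$ is dually 2-distributive, then
\textup{\textsc{Ext}}$(\VV)$ is solvable in polynomial time. Otherwise it is
$\NP$-complete, even on frameworks in which all arguments are essential.
\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem:reduce}, Proposition \ref{prop:rec}
and Lemma \ref{lem:ext}. In all cases, an admissible superset of $T$ certifies a
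positive answer.

Let $L\in\VV$ be finite and not dually 2-distributive. By Lemma \ref{lem:cara},
there are a meet-irreducible $m$ and a minimal set $Y$ with $\bigwedge Y\leq m$
such that $|Y|\geq3$. Split $Y$ into three non-empty parts, with meets
$y_1,y_2,y_3$. Then
\[
y_1\wedge y_2\wedge y_3\leq m,
\qquad y_i\wedge y_j\not\leq m\quad\text{for all }i,j.
\]
Let $K$ be the set of meet-irreducible elements of $L$. The map
$x\mapsto\hat x=\{t\in K\mid x\not\leq t\}$ is an isomorphism from $L$ onto a
union-closed family $\hat L$, in which the largest member avoiding $t$ is
$\hat t$. Put $K_i=\{t\in K\mid y_i\leq t\}$. The set $\hat x$ misses $K_i$
exactly when $x\leq y_i$. Therefore:
\begin{enumerate}
\item[(1)] every member of $\hat L$ containing $m$ meets one of $K_1,K_2,K_3$;
\item[(2)] for each $i$, some member of $\hat L$ contains $m$ and misses both
sets $K_j$ with $j\neq i$.
\end{enumerate}

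Take a 3-CNF formula in which each clause has three distinct variables. For each
clause $C$, create a copy $K^C$ of $K$, with a copy of a fixed set of rules
defining $\hat L$. Join all of $K_i^C$ to all of $K_j^{C'}$ whenever the $i$th
literal of $C$ is the negation of the $j$th literal of $C'$. Let $F$ be the
framework given by these rules and edges, and let $T$ consist of the copies of
$m$. By Lemma \ref{lem:real}, $\SD(F)$ is the product of a power of $L$ and a
Boolean lattice, so it belongs to $\VV$. Each $M_a$ is meet-irreducible in one
factor and equal to the top in the others, so all arguments are essential.

Suppose that an admissible set includes $T$. By (1), it meets some $K_i^C$ for
each $C$. No two of the corresponding literals are opposite, so the formula is
satisfiable. Conversely, given a satisfying assignment, choose a true literal in
each clause and take the set provided by (2) in the corresponding copy. The
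union of these sets is admissible and includes $T$.
\end{proof}

\begin{remark}
If $T$ may contain inessential arguments, the problem is $\NP$-complete already
for Boolean lattices, so that no identity helps unless it forces the lattice to
be trivial. To see this, replace $\hat L$ above by the family on $\{m,1,2,3\}$
defined by the rules $(m,\{1,2,3\})$ and $(i,\{m\})$ for $i=1,2,3$, and put
$K_i=\{i\}$. This family is a Boolean lattice satisfying (1) and (2).

On the other hand, in a dually 2-distributive framework one can decide in
polynomial time whether any single argument $a$ lies in a preferred extension.
It suffices to try each $T=\{e\}$ with $e\in D_a$.
\end{remark}

\section{Dual distributive laws and preferred extensions}\label{sec:enum}

In this section we list the solutions of a binary system. Theorem
\ref{thm:source} is of no use here, as $H_{k,2}$ shows. Lemma \ref{lem:ext} does
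not directly support a backtracking search either: it can force elements into a
solution, but it cannot keep them out.

We measure how close a solution $P$ is to a target $Q$ by the set
$(P\cap Q)^\circ$. The first lemma brings any prescribed elements of $Q$ into
this set. The second one allows us to combine the progress made by two
solutions.

\begin{lemma}\label{lem:walk}
Given a binary system and $T\subseteq V$, one can list in incremental polynomial
time a family $\LL(T)$ of distinct solutions with the following property. For
every feasible set $Q\supseteq T$, some $P\in\LL(T)$ satisfies
$T\subseteq(P\cap Q)^\circ$.
\end{lemma}

\begin{proof}
If no solution includes $T$, let $\LL(T)$ be empty. Otherwise, consider a
solution $P\supseteq T$ and an element $p\in P$. Let $Y$ be the smallest subset
of $V\setminus P$ such that
\begin{equation}\label{eq:prop}
C\cap P\subseteq\{p\}\cup N(Y)\ \Longrightarrow\ C\setminus P\subseteq Y
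\qquad\text{for all }C\in\Phi_T .
\end{equation}
It is obtained by iterating this implication from the empty set. Put
\[
X=\big(P\setminus(\{p\}\cup N(Y))\big)\cup Y .
\]
If $X$ is independent and $X\models\Phi_T$, then $X^\circ$ is feasible and
includes $T$. In that case, Lemma \ref{lem:ext} gives a solution
$P'\supseteq X^\circ$, which we call the \emph{successor of $P$ at $p$}. Let
$\LL(T)$ consist of the solutions reachable through successors from one initial
solution including $T$. A graph search lists it within the stated time.

Fix a feasible set $Q\supseteq T$, so that $Q\models\Phi_T$. For $P\in\LL(T)$,
put
\[
\mathrm{bad}(P)=\big\{p\in P\setminus Q\ \big|\
C\cap P=\{p\}\text{ for some }C\in\Phi_T\big\}.
\]
Suppose that $\mathrm{bad}(P)$ is empty. A clause of $\Phi_T$ either lies in
$P$, or meets $P$ in a single element, which then belongs to $Q$. In both cases
it meets $P\cap Q$. Hence $T\subseteq(P\cap Q)^\circ$, as required. It remains
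to show that for $p\in\mathrm{bad}(P)$, the successor $P'$ of $P$ at $p$ exists
and satisfies $\mathrm{bad}(P')\subseteq\mathrm{bad}(P)\setminus\{p\}$.

We begin with existence. Let $C\in\Phi_T$ satisfy
$C\cap P\subseteq\{p\}\cup N(Q\setminus P)$. Since $p\notin Q$ and $Q$ is
independent, $Q$ misses $C\cap P$. Both $P$ and $Q$ meet $C$, and $|C|\leq2$. So
$C\setminus P$ consists of exactly one element, and it belongs to $Q$. This
shows that $Q\setminus P$ satisfies \eqref{eq:prop}, whence
$Y\subseteq Q\setminus P$. It also shows that $Y$ meets each clause
$C\in\Phi_T$ with $C\cap P\subseteq\{p\}\cup N(Y)$, whence $X\models\Phi_T$. As
$Y\subseteq Q$, the set $X$ is independent. So $P'$ exists. Note also that
\[
P\cap Q\subseteq X\qquad\text{and}\qquad p\notin X .
\]

Now let $b\in\mathrm{bad}(P')$, so that $P'\setminus\{b\}\not\models\Phi_T$. We
have
$(X\setminus\{b\})^\circ\subseteq X^\circ\setminus\{b\}\subseteq P'\setminus\{b\}$.
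By \eqref{eq:inv}, it follows that $X\setminus\{b\}\not\models\Phi_T$. So some
$C\in\Phi_T$ has $C\cap X=\{b\}$, and in particular $b\neq p$. Since $Q$ meets
$C$ and $b\notin Q$, we have $C=\{b,d\}$ with $d\in Q\setminus X$. From
$P\cap Q\subseteq X$ we get $d\notin P$. As $P$ meets $C$, we conclude that
$C\cap P=\{b\}$ and $b\in\mathrm{bad}(P)$.
\end{proof}

\begin{definition}
Let $P$ and $R$ be solutions. A pair $(A,B)$ of members of $\UU$ is
\emph{compatible} if $A\subseteq P$, $B\subseteq R$ and $A\cup B$ is
independent. A \emph{bridge} of $(P,R)$ is a compatible pair that is maximal for
componentwise inclusion.
\end{definition}

\begin{example}[Running example]
All arguments of Example \ref{ex:run} are essential. Let
$P=\{\varphi,x,\bar y\}$ and $R=\{\varphi,\bar x,y\}$. There are four bridges:
\[
(P,\emptyset),\qquad(\emptyset,R),\qquad
(\{\varphi,x\},\{\varphi,y\}),\qquad(\{\bar y\},\{\bar x\}).
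\]
Their unions extend to the four preferred extensions.
\end{example}

\begin{lemma}\label{lem:bridge}
Let $P$ and $R$ be solutions of a binary system. The bridges of $(P,R)$ can be
listed in incremental polynomial time. Moreover, a solution includes $A\cup B$
for at most one bridge $(A,B)$ of $(P,R)$.
\end{lemma}

\begin{proof}
If a solution includes the components of two bridges, their componentwise union
is compatible, so the bridges are equal. This proves the second claim.

For members $A\subseteq P$ and $B\subseteq R$ of $\UU$, put
\[
\alpha(B)=(P\setminus N(B))^\circ,\qquad\beta(A)=(R\setminus N(A))^\circ .
\]
The pair $(A,B)$ is compatible if and only if $A\subseteq\alpha(B)$, and if and
only if $B\subseteq\beta(A)$. So $\alpha$ and $\beta$ form a Galois connection,
and the bridges are the pairs with $A=\alpha(B)$ and $B=\beta(A)$. In
particular, either component determines a bridge, and each set $\alpha(B)$ is
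the first component of a bridge. We order bridges by inclusion of their first
components, which is reverse inclusion of their second components. The least
bridge is $(\alpha(R),R)$ and the greatest is $(P,\beta(P))$.

\emph{Intervals are binary systems.} Let $(A_1,B_1)\leq(A_2,B_2)$ be bridges. We
define a system on the disjoint union of a copy of $A_2$ and a copy of $B_1$.
Its family consists of the pairs $(A,B)\in\UU\times\UU$ with $A\subseteq A_2$
and $B\subseteq B_1$. Its edges are those of $G$ between the two sides. This is
a binary system: an element $z$ of the first side has the clauses $C\cap A_2$
for $C\in\Phi_z$, and similarly on the second side.

We claim that its solutions are exactly the bridges in the interval from
$(A_1,B_1)$ to $(A_2,B_2)$. Each such bridge is feasible and maximal in the
system. Conversely, let $(A,B)$ be a solution. There is no edge between $A_1$
and $B\subseteq B_1$, so maximality gives $A_1\subseteq A$. Likewise
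$B_2\subseteq B$. Hence $\alpha(B)\subseteq\alpha(B_2)=A_2$ and
$\beta(A)\subseteq\beta(A_1)=B_1$. By maximality again, $A=\alpha(B)$ and
$B=\beta(A)$, which proves the claim.

\emph{The algorithm.} Start with the least and greatest bridges. For every two
bridges $(A_1,B_1)<(A_2,B_2)$ already found, every $z\in A_2$ and every
$z'\in B_1$, run Lemma \ref{lem:walk} once in the system of their interval. The
set $T$ consists of $z$ on the first side and $z'$ on the second. Record each
new bridge as soon as it appears. When $t$ bridges are known, at most $t^2|V|^2$
calls have been started, and each has listed at most $t$ bridges. So the time
spent is polynomial in $t$ and $|V|$.

\emph{Completeness.} We show that if $(A_1,B_1)\leq(A_2,B_2)$ are found, then so
is every bridge $(A^*,B^*)$ between them. We use induction on
$|A_2\setminus A_1|$. We may assume that $(A^*,B^*)$ lies strictly between them,
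and choose $z\in A^*\setminus A_1$ and $z'\in B^*\setminus B_2$. Apply Lemma
\ref{lem:walk} with $(A^*,B^*)$ in the role of $Q$. It shows that the algorithm
finds a bridge $(A,B)$ of the interval with
\[
z\in A_0:=(A\cap A^*)^\circ\qquad\text{and}\qquad z'\in B .
\]
Since $z'\notin B_2$, we have $A\neq A_2$. Moreover $A_0=\alpha(B\cup B^*)$, so
$A_0$ is the first component of a bridge, and
\[
A_1\subsetneq A_0\subseteq A\subsetneq A_2 .
\]
By induction on the interval from $A_1$ to $A$, the bridge of $A_0$ is found. By
induction on the interval from $A_0$ to $A_2$, the bridge $(A^*,B^*)$ is found.
\end{proof}

We come to the main algorithm.

\begin{theorem}\label{thm:enum}
The preferred extensions of a dually 2-distributive argumentation framework can
be listed in incremental polynomial time.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduce} and Proposition \ref{prop:rec}, it suffices to list
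the solutions of a binary system. We maintain a family $\KK$ of solutions, and
output each one when it first enters $\KK$.
\begin{enumerate}
\item Insert one solution, and then the members of $\LL(\{z\})$ for every
$z\in V$.
\item For each pair $(P,R)$ of members of $\KK$ not yet treated, list its
bridges. As soon as a bridge $(A,B)$ appears, insert a solution including
$A\cup B$, obtained from Lemma \ref{lem:ext}.
\end{enumerate}

Consider a moment at which $|\KK|=t$. Each call of Step 1 has listed at most $t$
solutions. At most $t^2$ calls of Step 2 have been started. Within one call,
distinct bridges yield distinct members of $\KK$, by Lemma \ref{lem:bridge}. So
each call has listed at most $t+1$ bridges, counting the one being processed.
The time spent is therefore polynomial in $t$ and $|V|$.

Let $Q$ be any solution, and choose $P$ in the final family $\KK$ so that
$(P\cap Q)^\circ$ is as large as possible. Suppose that some $z\in Q$ is missing
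from $(P\cap Q)^\circ$. Step 1 provides $R\in\KK$ with $z\in(R\cap Q)^\circ$.
The pair $((P\cap Q)^\circ,(R\cap Q)^\circ)$ is compatible, since both
components lie in $Q$. It is thus included in a bridge, and Step 2 provides
$P'\in\KK$ including both components. Then $(P'\cap Q)^\circ$ includes
$(P\cap Q)^\circ\cup\{z\}$, against the choice of $P$. Hence $Q\subseteq P$, and
$Q=P$ by maximality.
\end{proof}

The next law in the hierarchy is already too weak. The reduction is a variant of
the standard one \cite{DT96}, arranged so as to control the lattice.

\begin{theorem}\label{thm:hard}
It is $\NP$-hard to decide whether a dually 3-distributive framework has more
than one preferred extension. Hence, for each $k\geq3$, the preferred extensions
of dually $k$-distributive frameworks cannot be listed in output-polynomial time
unless $\mathsf{P}=\NP$, nor in output-quasi-polynomial time unless 3-SAT has a
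quasi-polynomial algorithm.
\end{theorem}

\begin{proof}
Let $C_1,\dots,C_m$ be the clauses of a 3-CNF formula, viewed as sets of
literals. Let $V$ consist of the literals and an element $\varphi$, and let $G$
join opposite literals. Let $\rho$ consist of the rules $(\varphi,C_j)$ and of
the rules $(\ell,\{\varphi\})$ for all literals $\ell$. In the corresponding
family, $z\in X^\circ$ if and only if $X$ meets each of
$\{z\},\{\varphi\},C_1,\dots,C_m$. By Lemmas \ref{lem:clauses} and
\ref{lem:real}, $F(\rho,G)$ is dually 3-distributive.

The set of all guards is admissible, and each guard attacks $\varphi$. An
admissible set avoiding $\varphi$ contains only guards. So the guards form a
preferred extension, and there is another one exactly when some admissible set
contains $\varphi$. This happens exactly when the formula is satisfiable.

For the last claim, run the enumeration algorithm for as long as its time bound
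allows on instances with a single output.
\end{proof}

\section{Irreducible sets of \texorpdfstring{$k$}{k}-distributive argumentation
frameworks}\label{sec:primal}

In this section we turn to Huhn's laws themselves. In contrast with Theorem
\ref{thm:hard}, each of them yields a quasi-polynomial algorithm. We first bound
the number of irreducible sets, using the usual random construction of
cover-free families (see \cite{EFF85} for this notion).

A family \emph{shatters} a set $T$ if every subset of $T$ is the trace on $T$ of
one of its members. By the Sauer--Shelah lemma \cite{Sau72,She72}, a family on
$n$ elements that shatters no set of size greater than $d$ has at most
$\sum_{i\leq d}\binom ni\leq(n+1)^d$ members.

\begin{theorem}\label{thm:count}
If $F$ is $k$-distributive, then
$|\IRR(F)|\leq(n+1)^{3(k+1)^2\ln(n+1)}$.
\end{theorem}

\begin{proof}
It suffices to show that $\IRR(F)$ shatters no set $T$ of size
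$d>3(k+1)^2\ln(n+1)$. Suppose that it does. Choose subsets $X_0,\dots,X_n$ of
$T$ at random, putting each element in each set independently with probability
$1/(k+1)$.

Fix an index $i$ and a set $J$ of at most $k$ other indices. A given element of
$T$ belongs to $X_i\setminus\bigcup_{j\in J}X_j$ with probability at least
\[
\frac1{k+1}\Big(1-\frac1{k+1}\Big)^k\geq\frac1{3(k+1)} .
\]
So $X_i\subseteq\bigcup_{j\in J}X_j$ has probability at most
$\exp(-d/(3(k+1)))<(n+1)^{-(k+1)}$. There are at most $(n+1)^{k+1}$ pairs
$(i,J)$. Hence, for some choice, no $X_i$ is included in the union of at most
$k$ others.

Take $S_i\in\IRR(F)$ with $S_i\cap T=X_i$. No $S_i$ is included in the union of
at most $k$ others. By Lemma \ref{lem:cara}, no $S_i$ is included in the union of
all the others. So each of these $n+1$ sets contains an argument that belongs to
no other, which is impossible with $n$ arguments.
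\end{proof}

It remains to find the irreducible sets. For general frameworks, this is the
problem of passing from a Horn formula to its characteristic models
\cite{Kha95}, the step left open in the strategy of \cite{ENRV22}. Under
$k$-distributivity, it suffices to search inside unions of $k$ known sets.

\begin{theorem}\label{thm:find}
If $F$ is $k$-distributive, then $\IRR(F)$ can be computed from $F$ and $k$ in
time $n^{O(1)}(|\IRR(F)|+1)^{k+1}$.
\end{theorem}

\begin{proof}
Let $W\in\SD(F)$ and $a\in W$. We can find a minimal self-defending subset of
$W$ containing $a$ in polynomial time: start from $S=W$, and replace $S$ by
$(S\setminus\{b\})^\circ$ whenever $b\in S$ and this set still contains $a$.
Such a minimal set is irreducible. Doing this for every $a\in W$ gives a family
$\pi(W)\subseteq\IRR(F)$ with union $W$.

Start with $\I=\pi(\A^\circ)$. For each union $W$ of at most $k$ members of $\I$
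and each $a\in W$, add $\pi((W\setminus\{a\})^\circ)$ to $\I$. Continue until all
such unions have been treated. This takes the stated time.

Let $S\in\IRR(F)$. Since $S\subseteq\A^\circ=\bigcup\I$, Lemma \ref{lem:cara}
shows that $S$ is included in a union of at most $k$ members of the final family
$\I$. Choose such a union $W$ minimal under inclusion. Suppose that there is
$a\in W\setminus S$. Then $S\subseteq(W\setminus\{a\})^\circ$, and this set is a
union of members of $\I$. By Lemma \ref{lem:cara}, at most $k$ of them cover
$S$. Their union is a proper subset of $W$, a contradiction. Hence $S=W$, and
$S\in\I$ because $S$ is irreducible.
\end{proof}

Combining Theorems \ref{thm:source}, \ref{thm:count} and \ref{thm:find}, we
obtain:

\begin{corollary}\label{cor:quasi}
For each fixed $k$, the preferred extensions of a $k$-distributive framework can
be listed with delay and space $n^{O(\log n)}$.
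\end{corollary}

For finitely generated varieties the bound becomes polynomial. The reason is that
each meet-irreducible element accounts for boundedly many join-irreducible ones,
a property of the kind exploited in \cite{BMN17}.

\begin{corollary}\label{cor:fg}
Let $\VV$ be the variety generated by a fixed finite lattice $L$. The preferred
extensions of a framework $F$ with $\SD(F)\in\VV$ can be listed with polynomial
delay and space.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:cara}, $L$ is $|L|$-distributive, and hence so is $F$. By
Theorems \ref{thm:source} and \ref{thm:find}, it suffices to prove
$|\IRR(F)|\leq n|L|$.

By J\'onsson's lemma \cite{Jon67}, every lattice in $\VV$ is a subdirect product
of lattices of size at most $|L|$. So for each meet-irreducible $m$ of $\SD(F)$,
we can fix a homomorphism $h_m$ into such a lattice that separates $m$ from its
unique upper cover.

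Let $j$ be join-irreducible, with lower cover $j_*$. Choose $m$ maximal such
that $j_*\leq m$ and $j\not\leq m$. Then $m$ is meet-irreducible with upper
cover $m\vee j$, so $h_m(j)\not\leq h_m(m)$. If $h_m(x)=h_m(j)$ and
$j\not\leq x$, then $x\wedge j\leq m$ and $h_m(j)=h_m(x\wedge j)\leq h_m(m)$, a
contradiction. So $j$ is the least element of a fibre of $h_m$. There are at
most $n$ choices for $m$ and at most $|L|$ for the fibre.
\end{proof}

Thus the two problems studied here have different limits. If $L$ is not dually
2-distributive, then in the variety it generates, extension is $\NP$-complete
while enumeration has polynomial delay.

\paragraph{Open problem.}
For fixed $k$, the frameworks $H_{k,r}$ are $k$-distributive and have
$\Omega(n^k)$ irreducible sets. Can the bound of Theorem \ref{thm:count} be
replaced by a polynomial in $n$ for each fixed $k$?

\section{Conclusion and further works}

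We asked which identities of the lattice of self-defending sets make preferred
extensions tractable. For extending a set of essential arguments, the answer is
complete: unless $\mathsf{P}=\NP$, dual 2-distributivity is the weakest
equational condition on finite lattices that suffices. The same condition can
be tested in polynomial time, and it allows all preferred extensions to be
listed in incremental polynomial time without computing the irreducible sets.
That algorithm stores the solutions it has found. We do not know whether
polynomial delay or polynomial space can be achieved.

For enumeration, we separated the easy and hard cases among Huhn's laws and
their duals, with quasi-polynomial bounds in the case of the $k$-distributive
laws. A positive answer to the open problem of Section \ref{sec:primal} would
make these bounds polynomial, with no change to the algorithm. The
classification of enumeration over all varieties remains open. Corollary
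\ref{cor:fg} shows that, unless $\mathsf{P}=\NP$, no finitely generated variety
is hard for it.

\begin{thebibliography}{CMDM05}

\bibitem[BMN17]{BMN17}
L.~Beaudou, A.~Mary, and L.~Nourine.
Algorithms for $k$-meet-semidistributive lattices.
\emph{Theoretical Computer Science}, 658:391--398, 2017.

\bibitem[CCHS10]{CCHS10}
V.~Chepoi, N.~Creignou, M.~Hermann, and G.~Salzer.
The Helly property and satisfiability of Boolean formulas defined on set
families.
\emph{European Journal of Combinatorics}, 31:502--516, 2010.

\bibitem[CMDM05]{CMDM05}
S.~Coste-Marquis, C.~Devred, and P.~Marquis.
Symmetric argumentation frameworks.
In \emph{ECSQARU}, pages 317--328, 2005.

\bibitem[CU19]{CU19}
A.~Conte and T.~Uno.
New polynomial delay bounds for maximal subgraph enumeration by proximity
search.
In \emph{STOC}, 2019.

\bibitem[DT96]{DT96}
Y.~Dimopoulos and A.~Torres.
Graph theoretical structures in logic programs and default theories.
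\emph{Theoretical Computer Science}, 170:209--244, 1996.

\bibitem[Dun95]{Dun95}
P.~M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic
reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence}, 77:321--357, 1995.

\bibitem[Dun07]{Dun07}
P.~E. Dunne.
Computational properties of argument systems satisfying graph-theoretic
constraints.
\emph{Artificial Intelligence}, 171:701--729, 2007.

\bibitem[EFF85]{EFF85}
P.~Erd\H{o}s, P.~Frankl, and Z.~F\"uredi.
Families of finite sets in which no set is covered by the union of $r$ others.
\emph{Israel Journal of Mathematics}, 51:79--89, 1985.

\bibitem[ENR21]{ENR21}
M.~Elaroussi, L.~Nourine, and M.~S. Radjef.
Lattice point of view for argumentation framework.
Preprint hal-03184819, 2021.

\bibitem[ENRV22]{ENRV22}
M.~Elaroussi, L.~Nourine, M.~S. Radjef, and S.~Vilmin.
On the preferred extensions of argumentation frameworks: bijections with naive
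sets.
arXiv:2202.05506, 2022.

\bibitem[Gr\"a11]{Gra11}
G.~Gr\"atzer.
\emph{Lattice Theory: Foundation}.
Birkh\"auser, 2011.

\bibitem[Huh72]{Huh72}
A.~P. Huhn.
Schwach distributive Verb\"ande I.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 33:297--305, 1972.

\bibitem[J\'on67]{Jon67}
B.~J\'onsson.
Algebras whose congruence lattices are distributive.
\emph{Mathematica Scandinavica}, 21:110--121, 1967.

\bibitem[Kha95]{Kha95}
R.~Khardon.
Translating between Horn representations and their characteristic models.
\emph{Journal of Artificial Intelligence Research}, 3:349--372, 1995.

\bibitem[KPW17]{KPW17}
M.~Kr\"oll, R.~Pichler, and S.~Woltran.
On the complexity of enumerating the extensions of abstract argumentation
frameworks.
In \emph{IJCAI}, pages 1145--1152, 2017.

\bibitem[Lib95]{Lib95}
L.~Libkin.
$n$-distributivity, dimension and Carath\'eodory's theorem.
\emph{Algebra Universalis}, 34:72--95, 1995.

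\bibitem[LLR80]{LLR80}
E.~L. Lawler, J.~K. Lenstra, and A.~H.~G. Rinnooy Kan.
Generating all maximal independent sets: NP-hardness and polynomial-time
algorithms.
\emph{SIAM Journal on Computing}, 9:558--565, 1980.

\bibitem[Nat90]{Nat90}
J.~B. Nation.
An approach to lattice varieties of finite height.
\emph{Algebra Universalis}, 27:521--543, 1990.

\bibitem[NV21]{NV21}
L.~Nourine and S.~Vilmin.
Enumerating maximal consistent closed sets in closure systems.
In \emph{ICFCA}, 2021.

\bibitem[Sau72]{Sau72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem[She72]{She72}
S.~Shelah.
A combinatorial problem; stability and order for models and theories in
infinitary languages.
\emph{Pacific Journal of Mathematics}, 41:247--261, 1972.

\bibitem[TIAS77]{TIAS77}
S.~Tsukiyama, M.~Ide, H.~Ariyoshi, and I.~Shirakawa.
A new algorithm for generating all the maximal independent sets.
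\emph{SIAM Journal on Computing}, 6:505--517, 1977.

\end{thebibliography}

\end{document}
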